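# Maximum Flows and Minimum Cost Flows in External Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a randomized algorithm for the minimum cost flow problem on a directed network with $m$ arcs and polynomially bounded integer data. For any fixed $\varepsilon>0$, it finds an exact optimum with high probability in $O(m^{1+\varepsilon})$ time, using $O(m^{1+\varepsilon}/\sqrt B)$ transfers of memory blocks of $B\le m$ words. The algorithm does not need to know $B$, and a cache of constantly many blocks suffices. The analysis assumes exact real arithmetic. The same bounds hold for bipartite matching and for directed shortest paths with polynomially bounded integer lengths and no negative cycle. With an extra factor $\log U$, they hold for maximum flows with integer capacities up to $U$. On sparse networks with $B\le\sqrt m$, earlier flow algorithms guarantee nothing better than one transfer per node. Our bound is polynomially smaller whenever $B$ is at least a fixed power of $m$.

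---

The running time of a network flow algorithm is usually measured by counting operations. Ahuja and Orlin [1989] observed that algorithms can compare quite differently under more realistic costs, and they proposed charging for the bits of large numbers. The operation count for polynomially bounded data is now essentially settled: Chen et al. [2022] obtained almost linear time, and Wice [2026] obtained nearly linear time. These bounds, however, treat all memory accesses as equally cheap. A large network is stored in blocks of $B$ words, and the dominant cost is the number of blocks transferred (Aggarwal and Vitter [1988]). An algorithm that moves from node to node may use only one word of each block it fetches.

Table 1 lists bounds on the number of transfers for a network with $n$ nodes, $m$ arcs and polynomially bounded integer data. Powers of $\log m$ are omitted.

| # | Due to | Problem | Transfers |
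|---|---|---|---|
| 1 | Buchsbaum et al. [2000] | directed breadth first search | $n+m/B$ |
| 2 | Mehlhorn and Meyer [2002] | undirected breadth first search | $\sqrt{nm/B}+m/B$ |
| 3 | Meyer and Zeh [2003] | undirected shortest paths | $\sqrt{nm/B}+m/B$ |
| 4 | Cao et al. [2019] | reachability, acyclic shortest paths | $m/B$ |
| 5 | Lee and Sidford [2014], simulated as in Chiang et al. [1995] | minimum cost flow | $m\sqrt n/B$ |
| 6 | Wice [2026], at one transfer per operation | minimum cost flow | $m$ |
| 7 | This paper | minimum cost flow | $m^{1+\varepsilon}/\sqrt B$ |

**Table 1.** Block transfers of network algorithms.

Sparse networks are the hard case. When $B\le\sqrt n$, we know of no published bound of $o(n)$ transfers on such networks for maximum flow or bipartite matching, or even for directed breadth first search. Simulating the parallel algorithm of van den Brand et al. [2025] does not improve on line 5 there. The reductions to acyclic networks of Haeupler, Jiang and Saranurak [2026] may offer another route for shortest paths, but no efficient external algorithm is known for flows in acyclic networks either.

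Our bound improves both lines 5 and 6 by a polynomial factor whenever $m^{c}\le B\le n^{1-c}$ for a constant $c>0$. For example, if $m=O(n)$ and $B=\sqrt n$, the number of transfers falls from about $n$ to $n^{3/4+\varepsilon}$. On sparse networks, exact directed minimum cost flow thus comes within a factor $m^\varepsilon$ of the Mehlhorn–Meyer bound for undirected breadth first search.

The algorithm minimizes a convex function of node potentials. It takes about $K=m^{O(\varepsilon)}$ short steps, each found recursively on a graph about $K$ times smaller. The smaller graph omits most edges, and an omitted edge is fetched only when a quantity that controls it has moved far enough. Everything except these fetches is done by sorting. At depth $i$ of the recursion there are about $K^i$ subproblems, and their objectives decrease by only about $m/K^i$ in total. This decrease pays for the fetches, so about $m/K^i$ requests arrive in about $K^i$ batches. A sorted batch never costs more than one scan. The cost at depth $i$ is therefore about
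$$\min\{m/K^i,\;K^im/B\}\le m/\sqrt B .$$

Several ingredients come from earlier work. Recursive preconditioning is due to Spielman and Teng [2004] in the form closest to ours. Our steps are Bregman proximal gradient steps (see Bauschke, Bolte and Teboulle [2017]). That few coordinates change quickly is the basis of the lazy updates of Cohen, Lee and Song [2019]. We interpolate over clusters as in Lee and Naor [2005] and Rozhoň et al. [2022], and we use expanders to detect changing edges as in van den Brand et al. [2020]. Wice [2026] also optimizes over potentials with a structure that is fixed for a whole phase, and measures progress by a quantity closely related to our $\Psi$.

## 1. Notation

Each arc $e$ of the network has an integer capacity $u_e$ and an integer cost $c_e$. These data, and any supplies, are bounded by a fixed power of $m$. There are no loops or isolated nodes. By the standard reduction, it suffices to find a circulation $0\le x\le u$ of minimum cost.

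Memory is divided into blocks of $B\le m$ words, and the cache holds at least some absolute constant number of blocks. A *transfer* moves one block between memory and cache. Our algorithm never refers to $B$; that is, it is cache-oblivious in the sense of Frigo et al. [1999]. A word holds one address or one real number. Arithmetic, comparisons, square roots and logarithms of reals are exact and take unit time. No operation extracts the digits of a real, and we never pack several values into a word.

We write $a\lesssim b$ for $a=O(b)$, and $a\asymp b$ if also $b\lesssim a$. These constants may depend on $\varepsilon$ and on the exponent bounding the data. Constants in exponents such as $m^{O(\varepsilon)}$ are absolute. We assume that $m$ is large.

**Lemma 1.** Consider one parallel step in which $q\ge2$ processors each access $O(1)$ words, lying in $O(1)$ arrays of total length $s$. The step can be executed in $O(q\log q)$ time with $O((1+q/B)\log q+\min\{q,s/B\})$ transfers.

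**Proof.** As in Chiang et al. [1995], sort the requests by address, serve them in that order, and sort the answers back. Binary merge sort makes $O(\log q)$ scans. ■

In particular, a parallel algorithm with work $w$ and depth $D$ costs $O(Dw\log w)$ time and $O(D(1+w/B)\log w)$ transfers. We use the standard parallel algorithms for prefix sums, components, spanning forests and Euler tours, together with the following three results. Each takes work linear in its input, up to powers of $\log m$.

**T1** (Peng and Spielman [2014]). A Laplacian system with polynomially bounded weight ratio can be solved with relative error $1/10$ in the energy norm, in polylogarithmic depth.

**T2** (Miller, Peng and Xu [2013]; Miller et al. [2015]). Given $\beta\ge2$, the nodes of an unweighted graph can be partitioned into clusters with spanning trees of height $O(\beta\log m)$. Any given ball of radius $\beta$ lies in one cluster with probability at least $1/2$. The depth is $\beta\log^{O(1)}m$.

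**T3** (Chen et al. [2025], applied repeatedly to the uncovered edges, after subdividing parallel edges). The edges of a multigraph can be partitioned into subgraphs of conductance at least $1/\log^{O(1)}m$, with each node in $O(\log m)$ of them. The depth is polylogarithmic.

Every invocation uses fresh random bits. Small inputs can be padded to a small fixed power of $m$, so all invocations succeed with probability $1-m^{-c}$ for any desired constant $c$. We condition on this event.

## 2. Tension Problems

Let $h(\xi)=|\xi|-\ln(1+|\xi|)$. This function is even and convex, and
$$\frac{\xi^2}{2(1+|\xi|)}\le h(\xi)\le\frac{\xi^2}{1+|\xi|},\qquad h(c\xi)\le c^2h(\xi)\ \ (c\ge1),\qquad |a\xi|\le a^2+h(\xi)\ \ (|a|\le\tfrac12).\tag{1}$$
It follows that $h(a+b)\le2h(a)+2h(b)$.

An *edge function* is a function $\psi:\mathbf R\to\mathbf R$ with $\psi''=1/\ell^2$, where the *length* $\ell(\cdot)$ is 1-Lipschitz and takes values in $[1/N,N]$ for some $N=m^{O(1)}$. This is a form of self-concordance (Nesterov and Nemirovskii [1994]). Define
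$$D(a,b)=\psi(a)-\psi(b)-\psi'(b)(a-b),\qquad \rho(a,b)=\min\Big\{1,\Big|\int_a^b\frac{d\theta}{\ell(\theta)}\Big|\Big\}.$$
Then $\rho$ is a metric, and
$$D(a,b)-D(a,b')=D(b',b)+(\psi'(b')-\psi'(b))(a-b').\tag{2}$$

**Lemma 2.** Let $\xi=|a-b|/\ell(b)$.

(i) $D(a,b)\ge h(\xi)$ and $\rho(a,b)\asymp\min\{1,\xi\}$. Hence $\rho(a,b)^2\lesssim D(a,b)$.

(ii) If $\xi\le1/2$, then $D(a,b)\le2\xi^2$.

(iii) If $|b'-b|\le\ell(b)/2$, then $D(a,b')\lesssim D(a,b)+\rho(b,b')^2$.

**Proof.** Parts (i) and (ii) follow by integration from $|\ell(\theta)-\ell(b)|\le|\theta-b|$. For (iii), let $\xi'=|b'-b|/\ell(b)$. Since $\psi''\le4/\ell(b)^2$ between $b$ and $b'$, identity (2) with $b$ and $b'$ exchanged gives $D(a,b')\le D(a,b)+2\xi'^2+4\xi'\xi$. Now apply (1) and (i). ■

Let $G=(V,E)$ be a multigraph with oriented edges. For potentials $y\in\mathbf R^V$, the *tension* $\Delta_ey$ is the potential of the head of $e$ minus that of its tail. A *tension problem* asks to minimize
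$$f(y)=(\text{a linear function of }y)+\sum_e\psi_e(\Delta_ey),$$
where the $\psi_e$ are edge functions and the linear coefficients sum to zero on each component. The *gap* of $y$ is $f(y)-\min f$. Put
$$\|w\|_y^2=\sum_e\big(\Delta_ew/\ell_e(\Delta_ey)\big)^2,\qquad \nu=\max\{\nabla f(y)\cdot w:\|w\|_y\le1\}.$$

**Lemma 3.** One application of T1 yields $\tilde\nu\in[\nu/2,\nu]$ and a vector $w$ with $\|w\|_y\le1$ such that the *Newton step* $y+sw$ decreases $f$ by at least $s\tilde\nu/2$ for $0\le s\le\min\{1/2,\tilde\nu/4\}$. Thus the gap is $\gtrsim\min\{1,\nu^2\}$.

If $\nu\le1/6$, then every $y'$ with $f(y')\le f(y)$ satisfies $\|y'-y\|_y\le3\nu$, and the gap is at most $3\nu^2$. In this case $O(\log m)$ Newton steps bring $\nu$ below any given inverse polynomial.

**Proof.** The Hessian of $f$ is a Laplacian. Let $w$ be the normalized approximate Newton direction and $\tilde\nu=-\nabla f(y)\cdot w$. By Lemma 2(ii), the step gains at least $s\tilde\nu-2s^2$.

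The function $h(\sqrt{\cdot})$ is concave, hence subadditive. So if $f(y')\le f(y)$, Lemma 2(i) gives $h(\|y'-y\|_y)\le\nu\|y'-y\|_y$. With (1), this yields the bounds on the distance and the gap. From then on, each longest allowed step removes a constant fraction of the gap. ■

We need one special edge function. For a polynomially large $Q$, define $\varphi$ by $\varphi(0)=\varphi'(0)=0$ and $\varphi''(\xi)=1/(1+\min\{|\xi|,Q\})$. A *spring* of length $\lambda$ centered at $b$ has the edge function $\theta\mapsto\varphi((\theta-b)/\lambda)$. Its *stretch* is $(\theta-b)/\lambda$.

**Lemma 4.** Let $0=\xi_0,\xi_1,\dots,\xi_T$ be stretches, and let $W=\sum_tD_\varphi(\xi_{t+1},\xi_t)$. Then $h(\xi_t)\lesssim TW$ for all $t$. If also $|\xi_t|\le Q$ for all $t$, then for every index $s$ and every real $\omega$,
$$\sum_{t=s}^{T-1}(\varphi'(\xi_{t+1})-\varphi'(\xi_t))(\xi_T+\omega-\xi_{t+1})\lesssim(h(\omega)+TW)\log m .$$

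**Proof.** For reals $a,b$, let $M(a,b)=1+\max\{|a|,|b|\}$. Direct integration gives
$$\Big(\int_a^b\frac{d\xi}{\sqrt{1+|\xi|}}\Big)^2\asymp\frac{(a-b)^2}{M(a,b)}\le2D_\varphi(a,b).$$
By the Cauchy–Schwarz inequality, $(\xi_t-\xi_s)^2/M(\xi_t,\xi_s)\lesssim TW$ for all $s,t$. Taking $s=0$ proves the first claim.

By (2), the sum in the second claim is at most $D_\varphi(\xi_T+\omega,\xi_s)-D_\varphi(\xi_T+\omega,\xi_T)$. By (2) again, this is at most $F\omega+F(\xi_T-\xi_s)$, where $F=\varphi'(\xi_T)-\varphi'(\xi_s)$.

Let $M=M(\xi_T,\xi_s)$ and $a=|\xi_T-\xi_s|/(4M)\le1/2$. If $a\le1/8$, then $\varphi''\le2/M$ between $\xi_s$ and $\xi_T$. In any case $|F|\le2\ln(1+Q)$. Hence $|F|\lesssim a\log m$. Finally, $a|\omega|\le a^2+h(\omega)$, and both $a^2$ and $a|\xi_T-\xi_s|$ are $\lesssim TW$. ■

## 3. Skeletons

Fix edge lengths $\ell_e\in[1/N,N]$ in a graph $G=(V,E)$ without loops or isolated nodes. A *skeleton* has a node set containing $V$. Each node $v$ is either a *root* or has a length $\lambda_v$ and a probability distribution $p(v,\cdot)$ on a set of *parents*. The parent relation is acyclic. A node is joined to each of its parents by a *tie* of length $\lambda_v$. The skeleton also has *core edges* $\sigma$, which join roots and have lengths $\lambda_\sigma$.

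For a vector $w$ on the nodes, the *offset* of a non-root node $v$ is
$$o_v(w)=\frac1{2\lambda_v}\Big(w(v)-\sum_{v'}p(v,v')w(v')\Big).$$
A vector is determined by its offsets and its values at the roots. The non-root nodes and the core edges are called *items*. The *strain* of an item under $w$ is $o_v(w)$ or $\Delta_\sigma w/\lambda_\sigma$, respectively.

**Lemma 5.** Fix $\delta>0$ and let $\gamma=m^\delta$. If $|E|,N\le m^{O(1)}$, then for any integer $k\ge1$ a skeleton with the following properties can be built with work $\gamma^{O(1)}|E|$ and depth $\gamma^{O(1)}$. Its lengths and their reciprocals are polynomially bounded.

**C1.** There are at most $\gamma|E|/k$ core edges, and at most $\gamma|E|$ nodes and ties. A node and its ancestors together have at most $\gamma$ ties to parents.

**C2.** Each $e\in E$ *depends* on at most $\gamma$ items, and at most $\gamma k$ edges depend on any item. For every $w$, the ratio $|\Delta_ew|/\ell_e$ is at most $\gamma$ times the largest absolute strain of an item on which $e$ depends.

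**C3.** Every $w\in\mathbf R^V$ has an extension $\hat w$ to all nodes such that
$$\sum_{\text{ties and core edges }\sigma}h(\Delta_\sigma\hat w/\lambda_\sigma)\le\gamma\sum_{e\in E}h(\Delta_ew/\ell_e).$$

**Proof.** Let $\beta=\lceil m^{\delta/3}\rceil$ and $b_i=\beta^i/N$. Let $L$ be least with $b_L\ge Nm|E|$. Then $L$ is a constant. In this proof, $\tilde O$ hides powers of $\log m$ that may depend on $L$.

*The stages.* We proceed in stages $i=0,\dots,L$. At each stage certain nodes are *sites*, and these are joined by *links*. Each link has an *origin* in $E$. Each site $v$ owns a tree $T_v$ with a marked point. The tree is made of copies of nodes and edges of $G$, and may contain several copies of the same edge. The trees at the two ends of a link contain copies of the two ends of its origin.

Initially the sites are the nodes of $G$, their trees are single points, and the links are the edges. A link is *short* at stage $i$ if its origin has length at most $b_i$. Stage $i$ has four parts.

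(a) Declare every site with more than $k$ links a *core site*. Core sites remain core sites and receive no parents. Links between core sites are *final* and are set aside. Sites left without links take no further part.

(b) Apply T2 to the graph of short links $O(\log m)$ times, so that the ball of radius $\beta$ around each site lies in some cluster. Give $v\in X$ the weight $\min\{\beta,\operatorname{dist}(v,X^c)\}-1$ in cluster $X$. Divide the weights of $v$ by their sum, which is at least $\beta-1$, to obtain a distribution $\phi_v$ on clusters. Before this division, a weight changes by at most one across a short link $vv'$. So $\phi_v$ and $\phi_{v'}$ are at total variation distance $\tilde O(1/\beta)$. Also, $\phi_v(X)>0$ implies $v'\in X$. In stage $L$ we instead use the components, each with weight one.

(c) For each cluster $X$, form a tree $T_X$ by joining copies of the trees of its sites with the origins of the links in its spanning tree. The *members* of $X$ are its non-core sites of positive weight. Order them by the first visits to their marked points in an Euler tour of $T_X$. If they have $q$ link ends, cut this order into at most $\lceil q/k\rceil$ consecutive *groups*, each with at most $2k$ link ends.

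Above each group build a balanced binary tree of new nodes, with the members as leaves and a new *top*. A member $v$ gives probability $\phi_v(X)$ to its parent in this binary tree. The other nodes below the top have one parent each. All these ties get a common length $\tilde O(b_{i+1})$ that bounds the diameter of every $T_X$.

The top owns the subtree of $T_X$ formed by the trees of the group's members and by the part of the tour between the first and last of them. It inherits the marked point of the first. The top is a core site if $q>k$ or if $X$ contains a core site.

(d) The next sites are the old core sites and the tops. A core site *maps* to itself. Any other site $v$ maps, with probability $\phi_v(X)$, to the top of its group in $X$. Replace each link $vv'$ by links of the same origin joining every possible image of $v$ to every different possible image of $v'$.

We record one consequence of these rules.

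(∗) If a short link has a core end, or if both its ends choose the same cluster, then the two images are equal or are both core sites.

In particular, after stage $L$ one more application of (a) makes every remaining link final.

Each stage increases the following quantities by at most a polylogarithmic factor. So by induction:

- each edge is the origin of $\tilde O(1)$ links and has $\tilde O(1)$ copies in all the trees;
- every site outside $V$ has $\tilde O(k)$ links in all;
- there are $\tilde O(|E|/k)$ core sites.

Moreover, the sites of stage $i$ own trees of diameter $\tilde O(b_i)$. This follows from the height bound in T2. In stage $L$ it holds because $b_L$ exceeds the total length of any of the trees.

*The core edges.* A link with origin $e$ that becomes final at stage $i$ has *class* $j$, where $j\ge i$ is least with $b_j\ge\ell_e$. Apply T3 to each class. Each resulting expander $Y$ has polylogarithmic diameter. Using a breadth first spanning tree, form $T_Y$ and order the sites of $Y$ as in (c). Build a balanced binary tree above these sites, whose new nodes are roots of the skeleton.

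For a node $I$ of this binary tree, let $\operatorname{vol}(I)$ be the total degree in $Y$ of the sites below it. Join $I$ to the node above it by $\lceil\operatorname{vol}(I)/k\rceil$ parallel core edges. Give them a length $\lambda=\tilde O(b_j)$ that bounds the diameter of $T_Y$. Choose $\lambda$ also to bound the length of each *link path*, which runs between the marked points of a link's ends through its origin. The counts above now give C1.

*Proof of C2.* An edge $e$ depends on the non-core ends of its non-final links, and on the nodes strictly between these ends and their tops. For each of its final links, it also depends on one of the parallel core edges at each level above either end. We spread these choices evenly. Then $O(k)$ edges depend on any item.

Suppose that all items on which $e$ depends have absolute strain at most one. At stage $i$, the value of $w$ at an end of one of its non-final links differs by $\tilde O(b_{i+1})$ from the expected value at the image of that end. Couple the images of the two ends. The tension of the link is then an average of tensions of its successors, with error $\tilde O(b_{i+1})$.

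For a short link, (b) and (∗) give a coupling in which the non-final successors have total probability $\tilde O(1/\beta)$. Now expand $\Delta_ew$ stage by stage. The non-final links of stage $i$ have total coefficient $\tilde O(\beta\ell_e/b_i)$. Indeed, this is trivial up to the first stage at which they are short, and each later stage multiplies the coefficient by $\tilde O(1/\beta)$.

The errors therefore sum to $\tilde O(\beta^2\ell_e)$. The final links of class $j$ have total coefficient $\tilde O(\beta^2\ell_e/b_j)$ and tensions $\tilde O(b_j)$. Hence $|\Delta_ew|=\tilde O(\beta^2\ell_e)\le\gamma\ell_e$.

*Proof of C3.* Write $\mathcal E=\sum_eh(\Delta_ew/\ell_e)$. Give each site the value of $w$ at its marked point. Give a binary tree node of (c) the value of the first member below it. Give a binary tree node above an expander the degree-weighted mean of the sites below it. By convexity, any path of length at most $\lambda$ from $a$ to $b$ satisfies
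$$h\big((w(a)-w(b))/\lambda\big)\le\sum_{e\text{ on the path}}h(\Delta_ew/\ell_e).\tag{3}$$

Consider an edge of one of the binary trees. Both its end values lie between the extreme values of the sites below its upper end. Those extreme sites are joined by a path of length at most $\lambda$ inside the corresponding part of the Euler tour. For upper ends at equal depth, these parts are disjoint. So by (3), the ties and one core edge from each parallel family contribute $\tilde O(\mathcal E)$.

It remains to count at most $\operatorname{vol}(I)/k$ further core edges above each $I$. Let $\mu$ be a degree-weighted median of $\hat w$ on $Y$. By Jensen's inequality, these edges contribute at most
$$\frac{O(\log m)}k\sum_{v\in Y}\deg(v)\,h\big((\hat w(v)-\mu)/\lambda\big).$$
Let $\kappa$ be the conductance of $Y$, and let $\xi$ be the positive or the negative part of $(\hat w-\mu)/\lambda$. Integrating over level sets gives
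$$\kappa\sum_v\deg(v)h(\xi_v)\le\sum_{vv'\in Y}|h(\xi_v)-h(\xi_{v'})|.$$
Convexity, (1) and $\xi h'(\xi)\le2h(\xi)$ imply $h'(\xi)a\le(\kappa/2)h(\xi)+(2/\kappa)h(a)$. Applying this at the larger end of each link gives
$$\sum_v\deg(v)h(\xi_v)\le4\kappa^{-2}\sum_{vv'\in Y}h(\xi_v-\xi_{v'}).$$
Now apply (3) to the link paths. An edge of $G$ occurs $\tilde O(k)$ times on these paths, because sites in $V$ own no edges and all other sites have $\tilde O(k)$ links. The contribution is again $\tilde O(\mathcal E)$.

The construction uses only T2, T3, searches of depth $\tilde O(\beta)$, and the standard primitives, on objects of total size $\tilde O(|E|)$. ■

## 4. The Recursive Algorithm

Fix a small $\varepsilon>0$ and put
$$k=\lceil m^\varepsilon\rceil,\quad d=\lceil2/\varepsilon\rceil,\quad\gamma=m^{\varepsilon/d},\quad A=\gamma^2,\quad K=\gamma^4k,\quad T=\lceil\gamma^3K\rceil,\quad\tau_j=\gamma^{-2j-2}.$$
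Note that $\gamma^{O(d)}=m^{O(\varepsilon)}$.

A call of SOLVE at level $j\in\{0,\dots,d\}$ receives a tension problem and a starting point. While it runs, it *reports* edges to its caller, each at most once. The caller may answer a report by *inserting* nodes and edges. A new node arrives with a potential and has linear coefficient zero. The function of a new edge has value and slope zero at its current tension. An insertion therefore changes neither the current objective value nor the gradient, and it cannot lower the minimum. Reports made at level 0 are ignored.

The *gain* of a call is its initial objective value minus its final one. We shall prove that every call satisfies two conditions, where $\eta_j$ is a sufficiently small inverse polynomial.

**C4.** Let $\theta$ be the tension with which edge $e$ entered the call. Up to and including the moment at which $e$ is reported, its tension is within $\tau_j\ell_e(\theta)$ of $\theta$.

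**C5.** The call terminates with nonnegative gain, at a point where $\nu\le\eta_j$ for its final problem.

A call works in *rounds*. A round begins by building a skeleton for the current lengths $\ell_e^0$, with arbitrary potentials on the new nodes. Initially all non-root nodes are *passive*, all items are *cold*, and all edges of $G$ are *hidden*.

The round maintains a growing graph $H$, which initially has one spring on each core edge. A spring on a core edge or a tie has the length of that edge or tie. Every spring is centered at the tension it has when it is added. The nodes of $H$ are the ends of its edges. We use the following subroutines, none of which is applied twice to the same object in a round.

**ACTIVATE($v$).** Make $v$ and its ancestors *active* if they are passive, and add springs on their ties to $H$. The springs of a node are those on the ties to its parents.

**EXPOSE($e$).** Activate both ends of $e$. Add two edges parallel to $e$ to $H$: a *copy*, with function $A\psi_e$, and a *guard*, which is a spring of length $\ell_e^0$. The edge $e$ is now *exposed*.

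**HEAT(item).** Mark the item *hot*, activate it if it is a node, and expose all edges that depend on it.

An edge inserted by the caller during a round is exposed at once, with $\ell_e^0$ equal to its current length. Inserted nodes are roots.

A round consists of $T$ steps. Each step first moves the passive offsets, and then makes a subcall on $H$. Let $g(w)=\nabla f(y)\cdot w$ at the start of the step. Write $g$ as a linear function of the offsets and the root values, and let $G_v$ be the coefficient of $o_v$.

For a passive $v$, let $a_v$ be the number nearest to $-G_v/K$ that keeps the sum of the $a_v$ over this round in $[-\tau_{j+1},\tau_{j+1}]$. For other nodes let $a_v=0$. The *passive move* adds $a_v$ to each offset and leaves the roots fixed. It moves no node of $H$, since no active node has a passive ancestor. Nodes whose sums reach $\pm\tau_{j+1}$ are then heated.

Every node that is still passive has $G_v+Ka_v=0$. So the linear function
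$$r(w)=g(w)/K+\sum_va_vo_v(w)$$
involves only the values of $w$ at active nodes and roots. Starting from the current point $\bar y$, the subcall minimizes
$$\Phi(y)=r(y-\bar y)+\sum_{\sigma\in H}D_\sigma(\Delta_\sigma y,\theta_\sigma).\tag{4}$$
Here $\theta_\sigma$ is the tension of $\sigma$ when the subcall starts, or when $\sigma$ is added if that is later. While the subcall runs, passive nodes keep their offsets and roots outside $H$ keep their values. This defines the current point at every level.

```
procedure REPORT;
    report every unreported edge e whose tension differs from its
    entering tension θ by more than τ_j ℓ_e(θ)/2, and accept insertions;

procedure SOLVE(j);
begin
    while the estimate of ν from Lemma 3 exceeds τ_j/20 do begin
        if j < d then ROUND(j) else take a Newton step with s = τ_j/100;
        REPORT;
    end;
    take Newton steps until the estimate of ν is at most η_j/2;
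end;

procedure ROUND(j);
begin
    build a skeleton and initialize H;
    for t := 0 to T - 1 do begin
        REPORT;
        HEAT every item with a spring of absolute stretch above τ_{j+1};
        compute g;                                            {time t}
        make the passive move;
        HEAT every node whose passive moves sum to ±τ_{j+1};
        call SOLVE(j+1) on problem (4); whenever it reports edges do begin
            for each reported spring of an item, HEAT that item;
            for each reported copy of an unreported edge e, report e;
            insert all new edges of H into the subcall;
        end;
    end;
end;
```

Problem (4) is a tension problem. To see this, let $w$ have zero passive offsets and zero tension on $H$. Then all strains vanish. By C2, and because inserted edges have copies in $H$, all tensions in $G$ vanish. Hence $r(w)=0$.

The same argument bounds $|r(w)|$ by a polynomial times the largest absolute tension on $H$, as long as the gap of $f$ is polynomially bounded. Lemma 7 will show that this gap never grows from step to step. Since $d$ is constant, there are therefore numbers $N_j=m^{O(1)}$ bounding the size, the lengths, their reciprocals and the gap of every call at level $j$. The springs created at level $j$ use $Q=(TN_j)^2$.

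## 5. Complexity of the Algorithm

We first prove C4 and C5 by downward induction on the level. At level $d$ they follow from Lemma 3: every pass through the loop gains $\gtrsim\tau_d^2$, and no unreported edge moves by more than half its allowance between reports or after the last one. In Lemmas 6–9 we fix $j<d$, assume C4 and C5 for the subcalls, and write $\tau'=\tau_{j+1}$.

**Lemma 6.** Up to and including the moment of its exposure, an edge present at the start of a round stays within $3\gamma\tau'\ell_e^0$ of its tension at that time. The call satisfies C4.

**Proof.** A spring of a cold item has absolute stretch at most $\tau'$ when it enters a subcall. By C4 for the subcall, this stays at most $3\tau'$ until the item is heated or the subcall ends. The offset of a cold node has changed by at most $\tau'$ through passive moves. Since its activation, it has changed by half an average of the stretches of its springs. So every cold item has absolute strain at most $3\tau'$ under the displacement since the round began. Property C2 gives the first claim.

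After REPORT, an unreported edge is within $\tau_j\ell_e(\theta)/2$ of its entering tension $\theta$. In the next step it moves by $O(\gamma\tau')\ell_e(\theta)$ while hidden, and by $O(\tau')\ell_e(\theta)$ while its copy is unreported. Since $\tau_j=\gamma^2\tau'$, this preserves C4. The final Newton steps begin with $\nu\le\tau_j/10$, so they preserve C4 by Lemma 3. ■

Consider one round. Let $y^t$, $f_t$ and $g_t$ be the point, objective and gradient at time $t$, with $t=T$ denoting the end of the round. Let $e^t$ be the tension of $e$ at time $t$, or its tension on insertion if it is inserted later. Define $\sigma^t$ in the same way for edges of $H$. Sums over edges range over the graphs at the end of the round. Put
$$P_t=f_t(y^t)-f_{t+1}(y^{t+1}),\qquad E_t=\sum_eD_e(e^{t+1},e^t),\qquad W_t=\sum_v(a_v^t)^2+\sum_\sigma D_\sigma(\sigma^{t+1},\sigma^t).$$
Then $P_t=-g_t(y^{t+1}-y^t)-E_t$. Let $P_t'$ be the gain of the subcall in step $t$.

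**Lemma 7.** $E_t\le KW_t/4$ and $P_t\ge KP'_t+KW_t/4$.

**Proof.** Let $w=y^{t+1}-y^t$, and abbreviate $D_\sigma(\sigma^{t+1},\sigma^t)$ to $D_\sigma$. Suppose that $e$ is exposed by time $t$, or is inserted later. Then $D_e(e^{t+1},e^t)=D_\sigma/A$, where $\sigma$ is its copy.

Suppose instead that $e$ is hidden at time $t$. If it stays hidden during the step, Lemmas 6 and 2 give $D_e(e^{t+1},e^t)\lesssim\rho_e(e^{t+1},e^t)^2$. If it is exposed during the step, with copy $\sigma$, then $\sigma^t$ is close to $e^t$ by Lemma 6. Lemma 2(iii) and the triangle inequality then give
$$D_e(e^{t+1},e^t)\lesssim D_e(e^{t+1},\sigma^t)+\rho_e(\sigma^t,e^t)^2\lesssim D_\sigma+\rho_e(e^{t+1},e^t)^2 .$$

By C2, $\rho_e(e^{t+1},e^t)^2\lesssim\gamma^2\sum\min\{1,\text{strain}^2\}$, where the sum is over the items on which $e$ depends and strains are taken under $w$. These items are cold at time $t$, so their springs enter the subcall with absolute stretch at most $\tau'$. By Lemma 2(i), each term is $\lesssim$ the sum of $D_\sigma$ over the springs of the item, plus $a_v^2$ if the item is a node $v$. Each item is counted at most $\gamma k$ times. Hence $E_t\lesssim\gamma^3kW_t$, which proves the first claim.

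Let $w'$ be the part of $w$ produced by the subcall. By (4), $r(w')=-P'_t-\sum_\sigma D_\sigma$. By the choice of $a_v$, we have $G_va_v\le-Ka_v^2$. Therefore
$$g_t(w)/K\le-\sum_va_v^2+r(w')-\sum_va_vo_v(w')=-P'_t-W_t-\sum_va_vo_v(w').$$
If $a_vo_v(w')\ne0$, then $v$ was activated during this step. So $|o_v(w')|\le|\xi|/2$ for the final stretch $\xi$ of one of its springs $\sigma$, and $D_\sigma\ge h(\xi)$. By (1), $|a_vo_v(w')|\le(a_v^2+D_\sigma)/2$. Thus $g_t(w)\le-KP'_t-KW_t/2$, and the second claim follows from the first. ■

The gap alone does not measure convergence well, since $D(a,b)$ can be far larger than $D(b,a)$. We therefore also use
$$\Psi=\max\{\nabla f(y)\cdot(y-z):f(z)\le f(y)\}.$$
By convexity, $\Psi$ is at least the gap. It is at most a polynomial times the gap, because all lengths lie in $[1/N_j,N_j]$. An insertion increases neither quantity.

**Lemma 8.** If a round has total decrease $P=\sum_tP_t$, then the values of $\Psi$ before and after it satisfy
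$$\Psi_T\le\Psi_0/2+O(\gamma^3P+1/m).$$

**Proof.** Let $W=\sum_tW_t$. By Lemma 7, $TW\lesssim\gamma^3P$. By Lemma 4, every stretch at times $0,\dots,T$ is therefore at most $Q$ in absolute value.

Fix $z$ with $f_T(z)\le f_T(y^T)$, and write $e^z=\Delta_ez$. An edge inserted after time $t$ has $\psi_e=D_e(\cdot,e^t)$. Hence
$$\Lambda_t(z):=g_t(y^t-z)=\big[f_t(y^t)-f_T(z)\big]+\sum_eD_e(e^z,e^t).\tag{5}$$
The bracket is nonnegative and nonincreasing in $t$. Also $\Lambda_0(z)\le\Psi_0$, since $f_0(z)\le f_T(z)\le f_0(y^0)$. We must bound $\Lambda_T(z)$.

Let $z^*$ minimize $f_T$, and for $0\le s<T$ put
$$M_s=\Lambda_s(z)+\Lambda_s(z^*)+\gamma^3P+1/m .$$

*Step 1: the edges of $G$.* We have $\sum_eD_e(e^T,e^{z^*})=f_T(y^T)-f_T(z^*)$. So (5), Lemma 2(i) and the triangle inequality give
$$\sum_e\rho_e(e^s,e^T)^2\lesssim\Lambda_s(z^*).$$
Let $X$ be the set of edges exposed by the end of the round, and let $\sigma$ denote the copy of $e\in X$. Since $\sigma^T=e^T$, the Cauchy–Schwarz inequality gives $\sum_{e\in X}\rho_e(\sigma^s,e^T)^2\lesssim TW$.

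By Lemma 6, we may apply Lemma 2(iii) to the pair $e^s,\sigma^s$ for $e\in X$, and to the pair $e^s,e^T$ for $e\notin X$. We obtain
$$\sum_{e\in X}D_e(e^z,\sigma^s)+\sum_{e\notin X}D_e(e^z,e^T)\lesssim M_s.\tag{6}$$

*Step 2: a comparison vector.* Let $w=z-y^T$ on the nodes of $G$. For $e\notin X$, we have $h(\Delta_ew/\ell_e^0)\lesssim D_e(e^z,e^T)$. For $e\in X$,
$$h(\Delta_ew/\ell_e^0)\lesssim D_e(e^z,\sigma^0)+h\big((e^T-\sigma^0)/\ell_e^0\big).$$
The last argument is the final stretch of the guard of $e$. So (6) and Lemma 4 give $\sum_eh(\Delta_ew/\ell_e^0)\lesssim M_0$. Extend $w$ to $\hat w$ by C3. Then
$$\sum_{\text{ties, core edges and guards }\sigma}h(\Delta_\sigma\hat w/\lambda_\sigma)\lesssim\gamma M_0.\tag{7}$$

*Step 3: optimality of the subcalls.* Let $w_t=y^T+\hat w-y^{t+1}$, which equals $z-y^{t+1}$ on $G$. Its tensions on $H$ are polynomially bounded, by (7) and Lemma 4. At the end of subcall $t$, the derivative of (4) in the direction $w_t$ is
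$$\frac{g_t(w_t)}K+\sum_va_v^to_v(w_t)+\sum_\sigma F_\sigma^t\,\Delta_\sigma w_t,\qquad\text{where }F_\sigma^t=\psi_\sigma'(\sigma^{t+1})-\psi_\sigma'(\sigma^t).$$
By C5, its absolute value is at most $1/(mT)$ if $\eta_{j+1}$ is small enough. Moreover, $g_t(w_t)=-\Lambda_t(z)+P_t+E_t$, and $E_t\le P_t$ by Lemma 7. Thus
$$\frac{\Lambda_t(z)}K\le\frac{2P_t}K+\frac1{mT}+\sum_va_v^to_v(w_t)+\sum_\sigma F^t_\sigma\,\Delta_\sigma w_t.\tag{8}$$
We sum (8) over $t=s,\dots,T-1$ and consider three kinds of terms.

*Case 1: copies.* By (2), the copy $\sigma$ of $e$ contributes at most $A\,[D_e(e^z,\sigma^s)-D_e(e^z,e^T)]$.

*Case 2: springs.* By Lemma 4 and (7), the springs contribute $O(\gamma M_0\log m)$ in total.

*Case 3: passive moves.* Write
$$o_v(w_t)=o_v(\hat w)+\sum_{t'>t}a_v^{t'}+\omega_v^t,$$
where $\omega_v^t$ is the change in the offset that occurs after time $t+1$ while $v$ is active. The value of $\omega_v^t$ is the same for all times $t$ at which $v$ is passive, except possibly the last. By Lemma 4, $h(\omega_v^t)$ is $\lesssim T$ times the contribution of the springs of $v$ to $W$.

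A sum of consecutive moves $a_v^t$ has absolute value at most $2\tau'\le1/2$, and its square is at most $T\sum_t(a_v^t)^2$. The latter quantity also bounds $\sum_{t<t'}|a_v^ta_v^{t'}|$. By (1) and (7), the passive moves contribute $\lesssim TW+\sum_vh(o_v(\hat w))\lesssim\gamma M_0$.

Now divide the sum by $A=\gamma^2$, and use both parts of (6). This gives
$$\frac1{AK}\sum_{t=s}^{T-1}\Lambda_t(z)+\sum_eD_e(e^z,e^T)\lesssim M_s+\frac{\log m}\gamma M_0.\tag{9}$$

*Step 4: two uses of (9).* Let $M=\Psi_0+\gamma^3P+1/m$, so that $M_0\le2M$. Apply (9) with $s=0$, both to $z$ and to $z^*$. Since $T\ge\gamma AK$, some index $s$ has $\Lambda_s(z)+\Lambda_s(z^*)\lesssim M/\gamma$. Apply (9) again with this $s$. By (5),
$$\Lambda_T(z)\le\Lambda_s(z)+\sum_eD_e(e^z,e^T)\lesssim\frac{\log m}{\gamma}\Psi_0+\gamma^3P+\frac1m .$$
Maximizing over $z$ proves the lemma for large $m$. ■

**Lemma 9.** A call performs $O(\gamma^3\log m)$ rounds and satisfies C5.

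**Proof.** Choose $b\asymp\gamma^3$ so that $\Psi_T\le\Psi_0/2+bP+O(1/m)$. Let $Z$ be $\Psi$ plus $b$ times the gap. A round reduces the gap by at least $P$. It therefore reduces $Z$ by at least $\Psi_0/2-O(1/m)$, and $\Psi_0\ge Z/(1+b)$.

Initially $Z$ is polynomially bounded. So after $O(b\log m)$ rounds, $Z\lesssim b/m$ and the gap is $O(1/m)$. By Lemma 3 the loop has then ended, and $O(\log m)$ Newton steps finish the call. The gain is nonnegative by Lemma 7. ■

This completes the induction. By Lemma 9, the number $J=\gamma^8K$ bounds the number of steps, and the number of executions of REPORT, in any call below level $d$. Put $\alpha=\gamma J/\tau_d^2=m^{O(\varepsilon)}$. The *size* of a call is its final number of edges.

**Lemma 10.** Suppose that the call at level 0 has $O(m)$ edges and initial gap at most $\Gamma=O(m\log m)$.

(i) The calls at level $j$ have total gain at most $\Gamma/K^j$.

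(ii) A call of gain $P$ reports at most $\alpha P$ edges in REPORT, and at most $2\alpha P$ edges in all.

(iii) There are at most $m^{1/2+O(\varepsilon)}$ calls.

(iv) Their total size is at most $m^{1+O(\varepsilon)}$.

**Proof.** Part (i) follows from Lemma 7. Since $\Gamma/K^d\le\Gamma/m^2$ is far below $\tau_d^2$, calls at level $d$ never enter their loops and report nothing.

(ii) An edge reported in REPORT has moved a $\rho$-distance $\gtrsim\tau_j$ in at most $J$ steps. It has therefore contributed $\gtrsim\tau_j^2/J$ to the sum of the $E_t$ over the call, and that sum is at most $P$. All other reports are relayed from subcalls. By induction there are at most $2\alpha P/K$ of these.

(iii) Call an invocation *busy* if it performs a round. If a busy call reports an edge, its gain is at least $1/(2\alpha)$ by (ii). Otherwise it receives no insertions, and by Lemma 3 its gain is $\gtrsim\tau_j^2$, which again exceeds $1/(2\alpha)$. So the number of busy calls at level $j$ is at most
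$$\min\{J^j,\,2\alpha\Gamma/K^j\}\le(J/K)^{j/2}\sqrt{2\alpha\Gamma}\le m^{1/2+O(\varepsilon)}.$$
Each makes at most $J$ subcalls, and the other calls make none.

(iv) An item heated because of its stretch or its passive moves has contributed $\gtrsim\tau_{j+1}^2/T$ to $W$ in its round. Every other heating answers a report. By Lemma 7 and part (ii), there are $O(\alpha\Gamma)$ heatings in all.

Let $I_j$ be the total number of edges inserted into running calls at level $j$, so that $I_0=0$. A heating exposes at most $\gamma k$ edges. Each activation or exposure adds $O(\gamma)$ edges to $H$. So $O(\gamma I_j+\gamma^2k\alpha\Gamma)$ edges are added to the graphs $H$ at level $j$ after their initialization. This also bounds $I_{j+1}$. By induction, both numbers are at most $m^{1+O(\varepsilon)}$.

Let $S_j$ be the total size at level $j$. By C1, a subcall of a call of size $s$ contains at most $\gamma s/k$ core edges. Every other edge of $H$ appears in at most $T$ subcalls. Hence
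$$S_{j+1}\le\frac{J\gamma}kS_j+Tm^{1+O(\varepsilon)}=\gamma^{13}S_j+m^{1+O(\varepsilon)},$$
and (iv) follows. ■

**Theorem 1.** Consider a tension problem with $O(m)$ edges, each stored in $O(1)$ words from which $\psi_e'$ and $\ell_e$ can be evaluated in constant time. From a point with gap $O(m\log m)$, with high probability SOLVE(0) brings $\nu$ below any given inverse polynomial in $m^{1+O(\varepsilon)}$ time, using $m^{1+O(\varepsilon)}/\sqrt B$ transfers.

**Proof.** At most one call runs at each level. Give each level a constant number of arrays of length $m^{1+O(\varepsilon)}$. A call of size $s$ uses prefixes of length $\gamma^{O(1)}(s+1)$, and appends insertions to them. Every edge function is a multiple of an input function or of a spring, plus an affine function, so it needs $O(1)$ words. The operations are of two kinds.

*Case 1: operations within one call.* These include building a skeleton, taking a Newton step, and scanning the edges in REPORT. They also include the part of a step that precedes the subcall, and reading back the result of the subcall. Each has work $\gamma^{O(1)}(s+1)$ and depth $\gamma^{O(1)}$, and touches only arrays of that length. A call performs $O(J)$ of them. By Lemmas 1 and 10, they take $m^{1+O(\varepsilon)}$ time and $m^{O(\varepsilon)}(\sqrt m+m/B)$ transfers in all. This is within the bound because $B\le m$.

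*Case 2: answering reports.* Suppose that REPORT at level $i$ produces a batch of $q\ge1$ edges. We first pass the reports up the levels. Each level receives at most $q$ reports, and finds the at most $\gamma kq$ edges that depend on the items they heat. We then go down the levels, performing exposures and insertions. Each level multiplies the number of inserted edges by $O(\gamma)$. Nothing moves during this process, so it creates no further reports.

An insertion needs the current potentials of its ends. Each level stores its potentials as of the start of its running subcall, and the addresses of the nodes of $H$ in the next level. The change in a passive potential is the average of the changes at its parents. By C1, one query for a potential thus becomes $O(\gamma)$ queries at the next level. At level $i$ the potentials are explicit.

The whole batch is therefore a parallel computation with work $qm^{O(\varepsilon)}$ and depth $m^{O(\varepsilon)}$, on arrays of total length $m^{1+O(\varepsilon)}$. By Lemma 1, it takes $qm^{O(\varepsilon)}$ time, and its number of transfers is at most
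$$m^{O(\varepsilon)}\min\{q,m/B\}\le m^{O(\varepsilon)}\sqrt{qm/B}.$$

Level $i$ produces at most $J^{i+1}$ batches. By Lemma 10, their sizes sum to at most $\alpha\Gamma/K^i$. The Cauchy–Schwarz inequality gives
$$\sum_{\text{batches}}\sqrt q\le\sqrt{J^{i+1}\alpha\Gamma/K^i}\le m^{1/2+O(\varepsilon)}.$$
Summing over the levels proves both bounds. ■

**Theorem 2.** Fix $\varepsilon>0$. In the model of Section 1, a minimum cost flow in a directed network with $m$ arcs and polynomially bounded integer data can be found with high probability in $O(m^{1+\varepsilon})$ time. For every $B\le m$, the same algorithm uses $O(m^{1+\varepsilon}/\sqrt B)$ transfers.

**Proof.** We first make the optimum unique, as in Daitch and Spielman [2008]. The isolation lemma of Klivans and Spielman [2001] states the following. On any nonempty set of polynomially bounded integer vectors, a linear function with independent random integer coefficients from a large enough polynomial range has a unique minimizer with high probability. Multiply the costs by a sufficiently large polynomial and add such coefficients. There is then a unique optimal circulation $x^*$, which is integral and optimal for the original costs.

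Let $C\ge1$ bound the new costs in absolute value, and let $\omega=1/(20m^2C)$. Widen the bounds to $-\omega\le x_e\le u_e+\omega$. Put $v_e=u_e/2+\omega$ and $\theta_e=\Delta_ey-c_e$. The dual objective is
$$\mathcal L(y)=\sum_e\big(u_e\theta_e/2+v_e|\theta_e|\big)\ge\omega\sum_e|\theta_e| .$$
Its minimum $\mathcal L^*$ is the largest value of $-c\cdot x$ over circulations within the widened bounds. For $\mu>0$, let
$$f_\mu(y)=\sum_e\Big(\frac{u_e\theta_e}{2\mu}+h\Big(\frac{v_e\theta_e}\mu\Big)\Big)=\frac{\mathcal L(y)}\mu-\sum_e\ln\Big(1+\frac{v_e|\theta_e|}\mu\Big).$$
At a minimizer $y_\mu$, the vector
$$x_e=u_e/2+v_eh'(v_e\theta_e/\mu)\tag{10}$$
is a circulation within the widened bounds. Since $|\xi|-\xi h'(\xi)\le1$, it satisfies $\mathcal L(y_\mu)+c\cdot x\le m\mu$. Consequently,
$$\mathcal L(y_\mu)\le\mathcal L^*+m\mu\qquad\text{and}\qquad c\cdot x\le c\cdot x^*+m\mu .$$

We start with $y=0$ and $\mu=\mathcal L(0)+1$, and halve $\mu$ until $\mu\le\omega$. This gives $O(\log m)$ phases. Each phase starts at a point with $\mathcal L(y)\le\mathcal L^*+4m\mu$. All such points, including $y_\mu$, have polynomially bounded tensions. The second expression for $f_\mu$ then shows that the initial gap is $O(m\log m)$.

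The length of edge $e$ in $f_\mu$ is $\mu/v_e+|\theta_e|$. Cap it at a polynomial exceeding its values at all the points just described. This changes neither the minimizer nor the initial gap, and Theorem 1 applies. By Lemma 3, the computed tensions agree with those of $y_\mu$ to any desired inverse polynomial accuracy. In particular $\mathcal L(y)\le\mathcal L^*+2m\mu$, as the next phase requires.

After the last phase, decompose $x-x^*$ conformally into at most $m$ cycles. A cycle that is not in the residual network of $x^*$ carries at most $\omega$. All such cycles together have cost at least $-m^2C\omega$. Every other cycle costs at least one per unit, because $x^*$ is the unique optimum. These cycles thus carry at most $m\mu+m^2C\omega$ in total.

It follows that $|x_e-x_e^*|<1/4$ for every arc. Evaluating (10) at the computed point and rounding by binary search gives $x^*$. Finally, replace $\varepsilon$ by a small constant multiple of itself. ■

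## 6. Refinements

The following consequences hold with high probability, in the same model, for every fixed $\varepsilon>0$.

**Corollary 1.** A maximum flow with integer capacities at most $U$, where $U\ge2$, can be found in $O(m^{1+\varepsilon}\log U)$ time with $O(m^{1+\varepsilon}\log U/\sqrt B)$ transfers.

**Proof.** Reveal the capacities one bit at a time, as in Gabow [1985]. After the previous maximum flow is doubled, at most $m$ further units can be sent. The residual capacities may therefore be capped at $m$, and Theorem 2 applies. ■

**Corollary 2.** With polynomially bounded integer data, the bounds of Theorem 2 hold for maximum bipartite matching, the assignment problem, minimum $s$–$t$ cut, and single-source distances in a directed graph without negative cycles. In particular, they hold for the levels of a directed breadth first search.

**Proof.** The first two are flow problems. For distances, add very long arcs from the source to all other nodes. Give every arc capacity $n$, and send one unit to each other node at minimum cost. A shortest path tree gives an optimal flow. Hence every optimal flow uses only arcs whose length equals the difference of the distances to their ends. These arcs form a connected spanning subgraph, so the distances are signed sums along any of its spanning trees. An Euler tour computes these sums. A minimum cut is obtained from distances in the residual network of a maximum flow. ■

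## 7. Future Directions

Reading the input takes $m/B$ transfers, so a factor of about $\sqrt B$ remains open. In our analysis it arises at the level with about $\sqrt B$ batches of about $m/B$ requests each. One way to do better would be to predict these requests.

On dense networks, the natural target is the bound $\sqrt{nm/B}+m/B$ of Mehlhorn and Meyer. The leading term in the proof of Theorem 1 has the form $\sqrt{\Gamma m/B}$. This suggests replacing our separable barrier by one with initial gap about $n$, such as that of Lee and Sidford.

The algorithm is not practical as stated. The constants depend heavily on $\varepsilon$, and the factor $m^\varepsilon$ removes the advantage when $B$ is only polylogarithmic. We have also assumed exact real arithmetic. Since the subproblems need only inverse polynomial accuracy, we expect polylogarithmic precision to suffice, but we have not carried out a rounding analysis.
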